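# Universal deviation rates for the eigenvalues of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We prove optimal deviation inequalities for the eigenvalue counting function of real and complex covariance matrices with sub-Gaussian entries, for deviations of all sizes between $\log n$ and $n$. No moment matching, symmetry or density is assumed. Strictly inside this range we also compute the exact exponential rates for individual eigenvalues, in the bulk and near both edges. They depend only on the symmetry class, although the probabilities may be as small as $e^{-o(n^2)}$. As a consequence, both extreme eigenvalues satisfy the inward Tracy–Widom tail bound, with the constant $\beta/24$, at every scale from $(\log n/n)^{2/3}$ to the macroscopic one, these two scales excluded.*

&nbsp;

The eigenvalues of a Gaussian covariance matrix are very rigid. Forcing $u$ additional eigenvalues below a given level costs $e^{-u^2}$, up to a logarithm in the exponent. The known explanations use the explicit joint density. For other entry distributions, typical fluctuations are known to be universal, but the comparison methods behind this fact cannot see very rare events. This paper shows that the Gaussian cost is universal at all mesoscopic scales, including its constant.

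Let $\xi$ be a centered real random variable of variance $1$ with $\mathbb E\exp(\xi^2/K_0^2)\le2$. Let $X$ be an $m\times n$ matrix with independent entries. They are distributed as $\xi$ in the real case ($\beta=1$), and as $(\xi+i\xi')/\sqrt2$, with $\xi'$ an independent copy, in the complex case ($\beta=2$). We assume that $1<y_-\le y:=m/n\le y_+$. Denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $S=\frac1nX^*X$. The Marchenko–Pastur density is
$$\mu(x)=\frac{\sqrt{(x-a)(b-x)}}{2\pi x}\mathbf 1_{[a,b]}(x),\qquad a=(\sqrt y-1)^2,\quad b=(\sqrt y+1)^2 .$$
Set
$$\mathcal N_t=\#\{j:\lambda_j\le t\},\qquad \mu_t=\int_{-\infty}^t\mu(x)\,dx,\qquad k_t=n\min(\mu_t,1-\mu_t),$$
and define $\gamma_j\in[a,b]$ by $\mu_{\gamma_j}=j/n$.

For Gaussian entries, Su [20] proved a central limit theorem for individual eigenvalues, and Ledoux and Rider [13] proved small deviation inequalities at the edge. Dallaporta [5] deduced deviation inequalities for $\lambda_j$ from the representation of $\mathcal N_t$ as a sum of independent Bernoulli variables. She extended the resulting variance bounds to entries with four Gaussian moments, but the deviation inequalities do not survive this extension. She also pointed out the lack of an inward deviation inequality for $\lambda_1$. For $\beta$-ensembles, Bourgade, Mody and Pain [3] proved a local law with Gaussian tails; see also the recent preprint [23]. Coulomb gas rate functions were studied for the counting function in [15] and at the edge in [4, 22].

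For general entries, local laws give rigidity up to polylogarithmic factors or $n^\varepsilon$ [17, 14], and moment matching has been removed from the central limit theorem for Wigner matrices [12]. On the tails, Tao and Vu [21] obtained stretched exponential bounds for Wigner matrices. Sharp rates for Wigner matrices are known down to polynomially small probabilities, by Döring and Eichelsbacher [6] and Bourgade, Lopatto and Zeitouni [2] in the bulk, and by Erdős and Xu [7] at the edge. Concentration of measure [9] gives the correct order for macroscopic deviations. The moment method [8] controls outward deviations of the extreme eigenvalues. To our knowledge, the range $\log n\ll u\ll n$ has remained open, even for entries $\pm1$. It is the subject of the following theorems.

**Theorem 1 (everywhere in the spectrum).** *There are constants $C,c>0$, depending only on $K_0,y_-,y_+$, such that for all $n\ge2$, $t\in\mathbb R$ and $u\ge C\log n$,*
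$$\mathbb P\big(|\mathcal N_t-n\mu_t|\ge u\big)\le\exp\Big(-\frac{c\,u^2}{\log(2+k_t/u)}\Big).$$

In the asymptotic statements, $n\to\infty$, the parameters $m,t,u,j$ may depend on $n$, and $u\ll v$ means $u/v\to0$.

**Theorem 2 (in the bulk, and between the bulk and the edge).** *If $\log n\ll u\ll k_t$, then for both signs*
$$\log\mathbb P\big(\pm(\mathcal N_t-n\mu_t)\ge u\big)\sim-\frac{\beta\pi^2u^2}{2\log(k_t/u)} .$$
*The same holds for the events $\pm n\mu(\gamma_j)(\lambda_j-\gamma_j)\ge u$, with $t=\gamma_j$.*

When the deviation is comparable to the distance to the edge, the rate is no longer quadratic. For $p,q\in\mathbb R$ put
$$\mathfrak m(p,q)=\frac1\pi\int_{-\infty}^p\Big(x-\frac q{p-x}\Big)_+^{1/2}dx .$$
This continuous function decreases strictly from $\infty$ to $0$ as $q$ increases to $p_+^2/4$, and vanishes afterwards. For $\alpha>0$, let $q(p,\alpha)$ be the solution of $\mathfrak m(p,q)=\alpha$. Define
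$$p_*=(3\pi/2)^{2/3},\qquad J(p)=\frac12\int_{p_*}^pq(p',1)\,dp' .$$
For $E\in\{a,b\}$, let $\sigma_E=E^{2/3}y^{-1/6}n^{-2/3}$ be the Tracy–Widom scale.

**Theorem 3 (at the edge of the spectrum).** *Assume $\log n\ll j\ll n$. Let $Y$ be either $(\lambda_j-a)/(\sigma_aj^{2/3})$ or $(b-\lambda_{n+1-j})/(\sigma_bj^{2/3})$. Then*
$$j^{-2}\log\mathbb P(Y\ge p)\to-\beta J(p)\quad(p>p_*),\qquad j^{-2}\log\mathbb P(Y\le p)\to-\beta J(p)\quad(p<p_*).$$

**Corollary 4.** *For $C(\log n/n)^{2/3}\le\varepsilon\le b-a$, both $\mathbb P(\lambda_1\ge a+\varepsilon)$ and $\mathbb P(\lambda_n\le b-\varepsilon)$ are at most $\exp(-cn^2\varepsilon^3)$. If $(\log n)^{2/3}\ll x\ll n^{2/3}$, then*
$$\mathbb P(\lambda_1\ge a+\sigma_ax)+\mathbb P(\lambda_n\le b-\sigma_bx)\le\exp\Big(-\big(\tfrac\beta{24}-o(1)\big)x^3\Big).$$

We do not prove a matching lower bound for the extreme eigenvalues themselves, and we do not treat deviations smaller than $\log n$.

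Universality stops at $u$ of order $n$. For entries $\pm1$ the trace of $S$ equals $m$, so $\mathcal N_t=n$ is impossible for $t<y$. The sub-Gaussian assumption is also necessary for Theorem 1. Indeed, suppose that all $|X_{jj}|$ exceed $C\sqrt n$ and that the other entries have squared sum at most $2mn$. By Weyl's inequalities, at least $n/2-1$ eigenvalues then exceed $b$. The theorem therefore forces $\mathbb P(|X_{11}|>C\sqrt n)\le 2e^{-cn}$.

For Theorems 1 and 2, we add the rows one at a time, as Marchenko and Pastur did [16], and move the spectral parameter along a characteristic. Characteristics were used for local laws in continuous time in [10, 19], and martingales indexed by the rows are classical [1]. For Theorem 3, we derive a loop equation under a tilted law, as Johansson did for invariant ensembles [11]. These methods reach very rare events because, in both settings, each single row is tilted only by a quadratic form of small operator norm.

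Section 1 studies such quadratic forms. Section 2 proves a local law with Gaussian tails and Theorem 1. Theorem 2 is proved in Section 3, and Theorem 3 and Corollary 4 in Section 4. Constants $C,c$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K_0,y_\pm$ unless stated otherwise.

## 1. Quadratic forms and spectral projections

Let $\mathbf x_1^*,\dots,\mathbf x_m^*$ be the rows of $X$. Set $S_k=\frac1n\sum_{i\le k}\mathbf x_i\mathbf x_i^*$ and $Q_i(A)=\mathbf x_i^*A\mathbf x_i-\operatorname{Tr}A$. We omit the index $i$ when it plays no role. The operator and Hilbert–Schmidt norms are $\|A\|$ and $\|A\|_2$. The Hanson–Wright inequality [18] states that
$$\mathbb P(|Q(A)|>v)\le C\exp\big(-c\min(v^2/\|A\|_2^2,\ v/\|A\|)\big).\tag{1}$$

Say that a random variable $W$ is of *type* $(\sigma,\nu)$ if $\|W\|_{L^p}\lesssim\sqrt p\,\sigma+p\min(\sigma,\nu)$ for all $p\ge2$. By (1), $Q(A)$ is of type $(\|A\|_2,\|A\|)$. Write $\Lambda(W)=\log\mathbb Ee^W$. For real $W$ of type $(\sigma,\nu)$, expanding the exponential gives
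$$\Lambda(\theta(W-\mathbb EW))\le C\theta^2\sigma^2\qquad(|\theta|\le c/\nu).\tag{2}$$
Consequently, if a martingale $\mathcal M$ starts at $0$ and its increments are conditionally of types $(\sigma_i,\nu)$, with $\sum\sigma_i^2\le\sigma^2$, then
$$\mathbb P(|\mathcal M|\ge v)\le4\exp\big(-c\min(v^2/\sigma^2,v/\nu)\big).\tag{3}$$

### 1.1. The Laplace transform of a small quadratic form

Given a sequence $v_n>0$, call a sequence of real random variables $W$ *negligible* if $\Lambda(tW)\le o(v_n)$ for every fixed $t\in\mathbb R$. We use the following principle.

**(H)** *Let $a_n=O(v_n)$. If for each $t$ there is a negligible $W_t$ with $\Lambda(tY+W_t)=t^2a_n+o(v_n)$, then $\Lambda(tY)=t^2a_n+o(v_n)$ for each $t$.*

Indeed, put $t'=t/(1-\epsilon)$ and $t''=(1-\epsilon)t$. Hölder's inequality gives
$$\Lambda(tY)\le(1-\epsilon)\Lambda(t'Y+W_{t'})+o(v_n),\qquad \Lambda(t''Y+W_{t''})\le(1-\epsilon)\Lambda(tY)+o(v_n),$$
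and we let $\epsilon\to0$.

**Lemma 5.** *Let $A$ be a sequence of Hermitian matrices with $\|A\|\to0$, $\|A\|_2^2=O(v_n)$ and $\sum_jA_{jj}^2=o(v_n)$. Then*
$$\Lambda(Q(A))=\beta^{-1}\|A\|_2^2+o(v_n).$$

*Proof.* The complex case reduces to a real form in $2n$ variables with squared Hilbert–Schmidt norm $\|A\|_2^2/2$. So assume $\beta=1$.

Choose integers $N\to\infty$ with $N\|A\|\to0$. By averaging over random partitions, we can split the coordinates into $N$ classes so that the block diagonal part $A^0$ of $A$ satisfies $\|A^0\|_2^2\le\sum A_{jj}^2+\|A\|_2^2/N$. Since $\|A^0\|\le\|A\|$, (2) shows that $Q(A^0)$ is negligible. Moreover $Q(A-A^0)=\langle\mathbf x,V\mathbf x\rangle$, where $V$ is twice the part of $A$ below the block diagonal. We have
$$\|V\|\le2N\|A\|\to0,\qquad \tfrac12\|V\|_2^2=\|A\|_2^2+o(v_n).$$

Let $\psi(s)=\log\mathbb Ee^{s\xi}$ and $W_t=\frac{t^2}2\|V\|_2^2-\sum_j\psi(t(V\mathbf x)_j)$. Integrating the classes from the last to the first gives
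$$\Lambda(t\langle\mathbf x,V\mathbf x\rangle+W_t)=\tfrac{t^2}2\|V\|_2^2 .$$
By (H), it remains to show that $W_t$ is negligible. Put $\epsilon=\|V\|^{1/2}$. The sub-Gaussian assumption gives $|\psi(s)-s^2/2|\le C\epsilon s^2+C(|s|-\epsilon)_+^2$. Therefore
$$\pm W_t\le c_\pm Q(V^*V)+o(v_n)+Cf(\mathbf x)^2,\qquad f(\mathbf x)=\operatorname{dist}(tV\mathbf x,[-\epsilon,\epsilon]^n),$$
with bounded real numbers $c_\pm$. The form $Q(V^*V)$ is negligible by (2).

For $C$ large, $\xi$ is dominated in the convex order by $C$ times a standard Gaussian, as one sees by comparing $\mathbb E(\pm\xi-s)_+$ with its Gaussian counterpart for $s\ge0$. Since $e^{\theta f^2}$ is convex for $\theta>0$, we may replace $\mathbf x$ by $C\mathbf g$ one coordinate at a time, where $\mathbf g$ is a standard Gaussian vector. The function $\tilde f=f(C\,\cdot)$ has Lipschitz constant $l\lesssim|t|\|V\|\to0$. The Gaussian logarithmic Sobolev inequality and Herbst's argument give
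$$\Lambda(\theta\tilde f^2)\le\frac{\theta\,\mathbb E\tilde f^2}{1-2\theta l^2}.$$
Finally, $(|s|-\epsilon)_+^2\le s^4/\epsilon^2$ gives $\mathbb E\tilde f^2\lesssim t^4\|V\|\,\|V\|_2^2=o(v_n)$. The Cauchy–Schwarz inequality concludes the proof. ∎

Arguing by contradiction and using (2), we obtain a uniform version. For every $\epsilon>0$ there is $C_\epsilon$ such that, whenever $\|A\|\le1/C_\epsilon$,
$$\big|\Lambda(Q(A))-\beta^{-1}\|A\|_2^2\big|\le\epsilon\|A\|_2^2+C_\epsilon\sum_jA_{jj}^2 .\tag{4}$$

### 1.2. Diagonal entries of spectral projections

The next lemma will supply the hypothesis on the diagonal in Lemma 5.

**Lemma 6.** *Let $0<v_n\ll n$ and $l_n\to0$. There is $\epsilon_n\to0$ such that the following holds for large $n$, with probability at least $1-\exp(-v_n^2/\epsilon_n)$. For all $k$ with $\frac{1+y_-}2n\le k\le m$ and all intervals $I\subset[-1,b+1]$ of length at most $l_n$, the projection $\Pi=\mathbf 1_I(S_k)$ satisfies*
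$$\sum_j\Pi_{jj}^2\le\epsilon_n(\operatorname{Tr}\Pi+v_n).\tag{5}$$

*Proof.* Fix $\epsilon>0$. For a small fixed $\eta_0$, each such $\Pi$ is bounded by $2\eta_0\operatorname{Im}R$, where $R=(S_k-z)^{-1}$ and $z$ belongs to a fixed finite set with $\operatorname{Im}z=\eta_0$. By exchangeability and the Marchenko–Pastur theorem, $\mathbb E\operatorname{Im}R_{jj}\le C$ for large $n$, with $C$ independent of $\eta_0$. Choose $\eta_0$ so that $2\eta_0C\le\epsilon/2$. From now on constants may depend on $\epsilon$.

Let $P$ be the projection on $r$ given coordinates, and let $R'$ be the resolvent without row $i$. Then
$$\operatorname{Tr}PR-\operatorname{Tr}PR'=-\frac{\mathbf x_i^*R'PR'\mathbf x_i/n}{1+\mathbf x_i^*R'\mathbf x_i/n}.$$
The denominator and its mean over $\mathbf x_i$ have modulus at least $\eta_0/|z|$, because $\operatorname{Im}(zR')\ge0$. Thus $\operatorname{Tr}PR$ differs from a quantity independent of $\mathbf x_i$ by at most
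$$Cn^{-1}|Q_i(R'PR')|+Crn^{-2}|Q_i(R')|,$$
which is conditionally of type $(\sqrt r/n,1/n)$. Applying (3) to the Doob martingale gives
$$\mathbb P(2\eta_0\operatorname{Im}\operatorname{Tr}PR\ge\epsilon r)\le4e^{-cnr}.$$
Take $r=\lceil\epsilon v_n\rceil$, and sum over $k$, $z$ and the at most $n^r$ choices of $P$. Outside an event of probability $e^{-c'nv_n}$, fewer than $r$ entries $\Pi_{jj}$ exceed $\epsilon$. This gives (5) with $\epsilon$ in place of $\epsilon_n$. Since $v_n\ll n$, we may let $\epsilon$ tend to $0$ slowly. ∎

## 2. Deviation inequalities for the counting function

### 2.1. A local law with Gaussian tails

Let $y_k=k/n$ and $s_k(z)=\frac1n\operatorname{Tr}(S_k-z)^{-1}$. The Stieltjes transform $g_k$ of the Marchenko–Pastur law of parameter $y_k$ is the unique solution in the upper half-plane of $z=-1/g+y_k/(1+g)$.

We index the characteristics by $\omega=r^{-1/2}e^{i\varphi}$, with $y<r\le y+2$ and $0<\varphi<\pi$. Set
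$$\kappa=1-\omega,\quad g=\omega/\kappa,\quad h=\operatorname{Im}\omega,\quad z_k=1-\omega^{-1}+y_k\kappa,\quad \rho_k=r-y_k,\quad d_k=\omega^{-2}-y_k .$$
Then $|\kappa|\asymp1$ and $1+g=1/\kappa$. Direct computation gives
$$g_k(z_k)=g,\qquad \kappa^2g_k'(z_k)=1/d_k,\qquad \eta_k:=\operatorname{Im}z_k=h\rho_k,\qquad |d_k|^2=\rho_k^2+4y_kr\sin^2\varphi .$$
In particular, $|d_k|\asymp\rho_k+h$, and $|d_k|/\rho_k$ increases with $k$. Put
$$L_k=n\sin^2\!\varphi\,\min(\rho_k,1)\asymp n\eta_kh,\qquad \delta_k=s_k(z_k)-g .$$
Note that $\delta_0=0$.

**Proposition 7.** *There are constants $K,C,c$ such that the following holds for $T\ge C\log n$. With probability at least $1-e^{-cT^2}$, for all $k\le m$,*
$$|\delta_k|\le\frac T{n\eta_k}\qquad\text{for all }\omega\in\mathcal D_k:=\{\omega:L_k\ge KT\}.\tag{6}$$

*Proof.* Let $\tau$ be the first $k$ at which (6) fails, and set $\varepsilon_k=(T/L_k)^{1/2}$. The constant $K$ will be large, and the implicit constants in this proof do not depend on it. On $\mathcal D_k$ we have $n\rho_k\gtrsim n\eta_k\gtrsim KT$ and
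$$\sum_{i\le k}\frac1{n\rho_i}\lesssim\log n,\qquad\sum_{i\le k}\frac{\varepsilon_i}{n\rho_i}\lesssim\varepsilon_k\le K^{-1/2}.\tag{7}$$

*Step 1: trace estimates.* Let $k<\tau$, $\omega\in\mathcal D_{k+1}$ and $R=(S_k-z_{k+1})^{-1}$. By (6), $|\delta_k|\lesssim h\varepsilon_k^2$. Hence $|s_k''|+|g_k''|\lesssim h/\eta_k^2$ within distance $\eta_k/2$ of $z_k$.

Change $r$ by $\varepsilon_k\eta_k/|d_k|$, upwards if $r\le y+3/2$ and downwards otherwise. This gives a point $\omega'\in\mathcal D_k$ with $|z_k(\omega')-z_k|\asymp\varepsilon_k\eta_k$. Using (6) at both points and Taylor's formula, we get $|s_k'(z_k)-g_k'(z_k)|\lesssim\varepsilon_k/\rho_k$. Replacing $z_k$ by $z_{k+1}$ multiplies each eigenvalue of the resolvent by $1+O(1/(n\eta_k))$. Therefore
$$\frac{|\kappa|^2}n\|R\|_2^2=\frac{1+O(\varepsilon_k)}{\rho_k},\qquad \frac{\kappa^2}n\operatorname{Tr}R^2=\frac1{d_k}+O\Big(\frac{\varepsilon_k}{\rho_k}\Big).\tag{8}$$
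The Hermitian matrix $A_k=\frac1n\operatorname{Im}(\kappa R)$ thus satisfies
$$\|A_k\|_2^2=v_k+O\Big(\frac{\varepsilon_k}{n\rho_k}\Big),\qquad v_k:=\frac1{2n}\Big(\frac1{\rho_k}-\operatorname{Re}\frac1{d_k}\Big)=\frac{(2y_k+\rho_k)r\sin^2\varphi}{n\rho_k|d_k|^2}.\tag{9}$$
Put $\bar v_k=(h^2/|d_k|^2+\varepsilon_k)/(n\rho_k)$. Since $\operatorname{Im}\kappa=-h$ and $\operatorname{Im}R=\eta_{k+1}RR^*$, (8) and (9) give
$$\|A_k\|_2^2+\frac{h^2\|R\|_2^2}{n^2}+\frac{\eta_k^2\|R^2\|_2^2}{n^2}+\frac1{(n\eta_k)^2}\lesssim\bar v_k .\tag{10}$$

*Step 2: one increment.* Write $\mathbf x=\mathbf x_{k+1}$, $Z=Q(R)/n$, $Z'=Q(R^2)/n$ and $s'=\frac1n\operatorname{Tr}R^2$. Let $\chi=1+\mathbf x^*R\mathbf x/n=\chi_0+Z$, where
$$\chi_0=\kappa^{-1}+\delta_k+O(1/(n\rho_k)).$$
The rank one resolvent formula gives
$$n(\delta_{k+1}-\delta_k)=\Big(\kappa-\frac1{\chi_0}\Big)s'-W+O\Big(\frac1{n\eta_k\rho_k}\Big),\qquad W=\frac{s'+Z'}\chi-\frac{s'}{\chi_0}.$$
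We always have $|s'+Z'|\le\operatorname{Im}\chi/\eta_{k+1}$, so $|W|\lesssim1/\eta_k$. Distinguishing whether or not $|Z|\le|\chi_0|/2$, we obtain
$$\eta_k|W|\lesssim\eta_k|Z'|+h|Z|+\mathbf 1_{|Z|>|\chi_0|/2},\qquad \Big|W-\frac{Z'}{\chi_0}+\frac{s'Z}{\chi_0^2}\Big|\lesssim|ZZ'|+\frac{|Z|^2}{\eta_k}.$$
Condition on the first $k$ rows, and write $\mathbb E_k$ for the conditional expectation. By (1), the indicator has mean at most $Ce^{-cn\eta_k}$. By (10), $\eta_kW$ is therefore of type $(\bar v_k^{1/2},1/(n\eta_k))$. The second bound gives $|\mathbb E_kW|\lesssim1/(n\eta_k\rho_k)$.

We have $\kappa-1/\chi_0=\kappa^2\delta_k+O(|\delta_k|^2+1/(n\rho_k))$ and $d_{k+1}=d_k-1/n$. With $D_k=|d_k|/(n\eta_k)$, (8) yields
$$d_{k+1}\delta_{k+1}-d_k\delta_k=-\frac{d_{k+1}}n(W-\mathbb E_kW)+O\Big(D_k\frac{1+\varepsilon_kT}{n\rho_k}\Big).\tag{11}$$

*Step 3: summation.* Fix $k$ and $\omega\in\mathcal D_k$, and sum (11) over the steps $i<k\wedge\tau$. Recall that $D_i$ increases with $i$. By (7), the error terms add up to at most $CD_k(\log n+TK^{-1/2})$. This is at most $D_kT/4$ if $K$ and $T/\log n$ are large. For the martingale part,
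$$\sum_{i<k}D_i^2\bar v_i\lesssim\sum_{i<k}(n\rho_i)^{-3}+D_k^2\lesssim D_k^2 .$$
Since $T\lesssim n\eta_k$, (3) shows that the martingale exceeds $D_kT/4$ with probability at most $4e^{-cT^2}$.

Take a union bound over $k$ and over an $n^{-10}$-net of $\mathcal D_k$. Outside an event of probability $e^{-c'T^2}$, the equality $\tau=k$ would imply $|\delta_k|\le T/(2n\eta_k)$ on the net. As $|s_k'(z)|\le(\operatorname{Im}z)^{-2}$, (6) would then hold at time $k$, a contradiction. ∎

### 2.2. Martingale approximation of the counting function

Fix $K$ as above. Let $t\in(a,b)$ and $C\log n\le T\le ck_t$. Choose $\omega$ by
$$t=1+y-2\sqrt y\cos\varphi,\qquad \rho_m=\frac{KT}{n\sin^2\varphi}.$$
Since $k_t\asymp nh^3$, for small $c$ we have $\rho_m\le h$, $L_m=KT$ and $|t-\operatorname{Re}z_m|\lesssim\rho_m^2\le\eta_m$. Comparing with an integral in $y_k$ gives
$$\sum_{k<m}v_k=\tfrac12\log\frac{|d_m|}{\rho_m}+O(1)=\tfrac12\log\frac{k_t}T+O(1).\tag{12}$$

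**Proposition 8.** *Let $\mathcal M=\sum_{k<m\wedge\tau}Q_{k+1}(A_k)$. With probability at least $1-2e^{-cT^2}$,*
$$|\pi(\mathcal N_t-n\mu_t)+\mathcal M|\le CT .$$

*Proof.* Let $\Gamma_k=-\operatorname{Im}\operatorname{Tr}\log(S_k-z_k)$, with the principal branch. We keep the notation of Step 2 and write $Z_k$ for $Z$. Adding the row multiplies the determinant by $\chi$, so for $k<\tau$,
$$\Gamma_{k+1}-\Gamma_k=\operatorname{Im}(\kappa s_k(z_k))-\arg\chi+O(1/(n\rho_k)),$$
where $\arg\chi\in[0,\pi]$. Expand the argument around $1/\kappa$, using its boundedness when $Z_k$ is large. The terms linear in $\delta_k$ cancel, and
$$\Gamma_{k+1}-\Gamma_k=\operatorname{Im}(\omega+\log\kappa)-Q_{k+1}(A_k)+O\Big(\frac1{n\rho_k}+|\delta_k|^2+\tilde Z_k\Big),$$
where $\tilde Z_k=\min(|Z_k|,|Z_k|^2)$. By (6) and (7), the first two errors sum to $O(\log n+T^2/L_m)=O(T)$.

By (1), conditionally on the past, $\mathbb P(\tilde Z_k>v)\le Ce^{-cn\eta_kv}$. For $\theta=c'n\eta_m$, the Cauchy–Schwarz inequality then gives
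$$\mathbb E_ke^{\theta\tilde Z_k}\le1+\theta\,\mathbb E_k\big[|Z_k|^2e^{\theta\tilde Z_k}\big]\le1+\frac{C\theta}{n\rho_k}.$$
Hence $\sum_{k<m\wedge\tau}\tilde Z_k\le C\log n+T$ outside an event of probability $e^{-\theta T}\le e^{-cT^2}$.

Next, $\Gamma_0=n\operatorname{Im}\log g$ and
$$-\int\log(x-z_m)\mu(x)\,dx=\log g+y(\omega+\log\kappa).$$
Indeed, both sides have derivative $gd_m$ in $\omega$, and their difference vanishes as $\omega\to0$. With the stated probability, therefore,
$$\Gamma_m=-n\operatorname{Im}\int\log(x-z_m)\mu(x)\,dx-\mathcal M+O(T).$$

Finally, for every real $x$,
$$\Big|\pi\mathbf 1_{x\le t}+\operatorname{Im}\log(x-z_m)+\eta_m\operatorname{Re}\frac1{x-z_m}\Big|\lesssim\eta_m\operatorname{Im}\frac1{x-z_m}.$$
Sum this inequality over the eigenvalues, and also integrate it against $n\mu$. Passing from $\Gamma_m$ to $\pi\mathcal N_t$ in the previous estimate thus costs $O(n\eta_m(|\delta_m|+h))=O(T)$. ∎

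*Proof of Theorem 1.* We may assume $u\le n$. Suppose first that $k_t\ge u/4$, and take $T=c_0u$ with $c_0$ small. By (7), (9) and (12), the squared Hilbert–Schmidt norms of the $A_k$, $k<m\wedge\tau$, sum to $O(\log(2+k_t/u))$. Their operator norms are $O(1/u)$. The theorem follows from (3) and Proposition 8. The prefactors are absorbed because $u\ge C\log n$.

If $n\mu_t<u/4$, choose $t'$ with $n\mu_{t'}=u/4$. The event in the theorem implies $\mathcal N_{t'}-n\mu_{t'}\ge3u/4$, to which the first case applies. The case $n(1-\mu_t)<u/4$ is symmetric. ∎

## 3. Exact rates in the bulk and between the bulk and the edge

We now compute the Laplace transform of $\mathcal M$ with the help of Section 1.

*Proof of Theorem 2.* Let $\ell=\log(k_t/u)\to\infty$ and $T=\max(u\ell^{-1/4},C\log n)$. Then
$$T\ll u,\qquad T^2\gg u^2/\ell\to\infty,\qquad\log(k_t/T)\sim\ell .$$
Apply Lemma 6 with $v_n=T$ and $l_n=2\ell^{-1/2}$. Let $\tau'$ be the minimum of $\tau$ and the first $k$ in the range of that lemma at which (5) fails. Then $\mathbb P(\tau'\le m)\le2e^{-cT^2}$. We claim that, with a deterministic bound,
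$$\sum_{k<m\wedge\tau'}\sum_j(A_k)_{jj}^2=o(\ell).\tag{13}$$

By (10), the steps with $\rho_k>h/\ell$ contribute $O(\log\ell)$. For any other step, put $M=\min(\ell,1/\epsilon_n)^{1/2}\to\infty$. Let $\omega'\in\mathcal D_k$ have the same argument as $\omega$ and satisfy $\rho_k(\omega')=M\rho_k\le h$. The point $z'=z_k(\omega')$ satisfies $|z'-z_{k+1}|\lesssim M\eta_k\asymp\operatorname{Im}z'$, and (6) gives $\operatorname{Im}s_k(z')\lesssim h$.

Let $\Pi$ be the spectral projection of $S_k$ on the interval with center $\operatorname{Re}z_{k+1}$ and radius $M\eta_k$. The bound at $z'$ implies
$$\operatorname{Tr}\Pi\lesssim ML_k,\qquad\eta_k^2\|(1-\Pi)R\|_2^2\lesssim L_k/M .$$
Since $\eta_k|(\Pi R)_{jj}|\lesssim\Pi_{jj}$, (5) gives
$$\eta_k^2\sum_j|R_{jj}|^2\lesssim(\epsilon_nM+M^{-1})L_k=o(L_k).$$
Hence $\sum_j(A_k)_{jj}^2=o(1/(n\rho_k))$ uniformly over these steps. Their total is $o(\ell)$, which proves (13).

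Define $\mathcal M'$ by replacing the increments of $\mathcal M$ with $\tau'\le k<m$ by independent centered Gaussian variables of variances $2v_k/\beta$. Let $\theta=\theta_0u/\ell$, with $\theta_0\in\mathbb R$ fixed. Then $\|\theta A_k\|\lesssim|\theta|/T\to0$. By (4), (7), (9), (12) and (13), the conditional log-Laplace transforms of the increments of $\theta\mathcal M'$ sum to $\theta^2(\ell+o(\ell))/(2\beta)$, uniformly over all realizations. Therefore
$$\frac\ell{u^2}\log\mathbb E\exp\Big(\theta_0\frac u\ell\mathcal M'\Big)\to\frac{\theta_0^2}{2\beta}.$$
By the Gärtner–Ellis theorem, $\mathcal M'/u$ satisfies a large deviation principle with speed $u^2/\ell$ and rate function $\beta x^2/2$. By Proposition 8, it is exponentially equivalent to $-\pi(\mathcal N_t-n\mu_t)/u$. This proves the first assertion.

For the second, let $t'=\gamma_j\pm u/(n\mu(\gamma_j))$. Then $n\mu_{t'}-j\sim\pm u$ and $k_{t'}\sim k_{\gamma_j}$. It remains to use $\{\lambda_j\le t'\}=\{\mathcal N_{t'}\ge j\}$. ∎

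## 4. Exact rates at the edge of the spectrum

Here the deviation changes the local density by a factor of order one. We penalize a smoothed counting function and identify the density under the resulting law.

### 4.1. Rescaling and tilted laws

Write $u=j$. Let $(E,\varsigma)$ be $(a,1)$ or $(b,-1)$. In this section we set
$$\eta=\sigma_Eu^{2/3},\qquad\vartheta=\frac u{n\eta}=\frac{y^{1/4}\sqrt\eta}E\to0,\qquad g=\frac\varsigma{\sqrt E},\qquad\kappa=\frac1{1+g}=\sqrt{E/y}.$$
Let $F(x)$ be $1/u$ times the number of eigenvalues of $\varsigma(S-E)/\eta$ in $(-\infty,x]$, so that $\{Y>p\}=\{F(p)<1\}$. For $\operatorname{Im}\zeta>0$, put $z=E+\varsigma\eta\zeta$, $s=s_m(z)$ and $H(\zeta)=\varsigma(s-g)/\vartheta$. Up to a real constant, $H$ is the Stieltjes transform of $dF$. When $H(\zeta)$ is bounded, Taylor expansion at $g$ gives
$$1+zs-\frac{ys}{1+s}=\frac\eta{\sqrt E}\big(\zeta+H(\zeta)^2\big)+O(\vartheta^3).\tag{14}$$
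Let $F^\mu$ and $H^\mu$ be the same quantities for the density $\mu$. Locally uniformly, $F^\mu(x)\to F_0(x):=\frac2{3\pi}x_+^{3/2}$ and $H^\mu(\zeta)\to i\sqrt\zeta$. Also $F^\mu(x)\lesssim x_+^{3/2}$.

Fix $K'>0$, a number $\varepsilon\in(0,1)$, and a smooth function $\Psi:\mathbb R\to[0,K']$ whose derivative has compact support. For $p$ in a fixed compact set, let $w=p+i\varepsilon$ and $P_w(x)=\frac1\pi\operatorname{Im}(x-w)^{-1}$. Define
$$U_p=F_0(p)+\int(F-F^\mu)P_w\,dx,\qquad\mathcal Z(p)=\mathbb Ee^{-u^2\Psi(U_p)},\qquad d\mathbb P_p=\frac{e^{-u^2\Psi(U_p)}}{\mathcal Z(p)}\,d\mathbb P .$$
The density of $\mathbb P_p$ is at most $e^{K'u^2}$. Constants may now depend on $\Psi$, $K'$ and the compact set.

Apply Theorem 1 at $\gamma_0,\dots,\gamma_n$ and use monotonicity. Outside an event of $\mathbb P$-probability $e^{-(K'+1)u^2}$,
$$|F(x)-F^\mu(x)|\le C(1+|x|)^{1/4}\quad\text{for all }x.\tag{15}$$
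Under (15), $\int(1+x^2)^{-1}dF$ is bounded, and so is $H(\zeta)=H^\mu(\zeta)+\int(F-F^\mu)(x-\zeta)^{-2}dx$ for fixed $\zeta$. Moreover, with $C$ independent of $\varepsilon$,
$$F(p-\sqrt\varepsilon)-C\sqrt\varepsilon-o(1)\le U_p\le F(p+\sqrt\varepsilon)+C\sqrt\varepsilon+o(1).\tag{16}$$

### 4.2. The loop equation

**Proposition 9.** *Fix $\zeta$ with $\operatorname{Im}\zeta>1$, and let*
$$G=\frac2\beta\Psi'(U_p)\int\frac{P_w(x)}{x-\zeta}\,dF(x),\qquad\mathcal R(\zeta)=\zeta+H(\zeta)^2-G .$$
*Then $\mathcal R(\zeta)\to0$ in $\mathbb P_p$-probability, uniformly in $p$.*

*Proof.* In this proof constants may also depend on $\varepsilon$ and $\zeta$. A superscript $(i)$ indicates that row $i$ has been removed. Call $S^{(i)}$ *good* if it satisfies (15), with $C+1$ in place of $C$, and (5), with $v_n=u$ and $l_n=2\sqrt\eta$. By interlacing and Lemma 6, all the $S^{(i)}$ are good outside an event of $\mathbb P_p$-probability $2e^{-u^2}$.

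Let $A(\zeta)=(\varsigma(S^{(i)}-E)/\eta-\zeta)^{-1}$. For good $S^{(i)}$, each of the four matrices $B=A(\zeta),A(\zeta)^2,A(w),A(w)^2$ satisfies
$$\|B\|\lesssim1,\qquad\|B\|_2^2\lesssim u,\qquad\sum_l|B_{ll}|^2=o(u).\tag{17}$$
For the last bound, split the rescaled spectrum at $|x|=M:=\max(\eta,\epsilon_n)^{-1/2}$. The outer part contributes $O(uM^{-1/2})$ by (15), and the inner part contributes $O(\epsilon_nuM^{3/2})$ by (5).

*Step 1: the conditional law of one row.* Fix a good $S^{(i)}$. All estimates below are uniform in this matrix. Write
$$\chi_i(\zeta)=1+\tfrac1n\mathbf x_i^*(S^{(i)}-z)^{-1}\mathbf x_i=\chi_i^0(\zeta)+Z_i(\zeta),$$
where $Z_i(\zeta)=\varsigma\vartheta u^{-1}Q_i(A(\zeta))$ and $\chi_i^0(\zeta)=\kappa^{-1}+O(\vartheta)$. The determinant formula gives
$$U_p=U_p^{(i)}-\frac1{\pi u}\arg\chi_i(w).\tag{18}$$
Under $\mathbb P_p$, the conditional density of $\mathbf x_i$ with respect to its original law is proportional to $e^\Phi$. Here $\Phi$ is $-u^2\Psi(U_p)$ minus its value at $Z_i(w)=0$. Expanding $\Psi$ and the argument in (18), we find
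$$\Phi=\vartheta Q_i(A_*)+W,\qquad A_*=\frac{\varsigma\kappa}\pi\Psi'(U_p^{(i)})\operatorname{Im}A(w).$$
With $Q=Q_i(A(w))$, the remainder satisfies
$$|W|\lesssim\vartheta|Q|\big(\vartheta+\min(|Z_i(w)|,1)\big)\lesssim\vartheta^2|Q|+\vartheta|Q|\mathbf 1_{|Q|>u}.$$
By (1), $W$ is of type $(\vartheta^2\sqrt u+\vartheta,\vartheta)$ under the original law. By (2), $W-\mathbb EW$ is negligible for $v_n=\vartheta^2u$. For Hermitian $B$ satisfying (17) and fixed $t$, Lemma 5 and (H) now give
$$\Lambda\big(\Phi-\mathbb E\Phi+t\vartheta Q_i(B)\big)=\beta^{-1}\vartheta^2\|A_*+tB\|_2^2+o(\vartheta^2u).$$
The left side is convex in $t$, so this relation may be differentiated at $t=0$. Applying it to the real and imaginary parts of $A(\zeta)$ yields
$$\mathbb E_p\big[Q_i(A(\zeta))\mid S^{(i)}\big]=\tfrac2\beta\vartheta\operatorname{Tr}A_*A(\zeta)+o(\vartheta u)=\varsigma\kappa\vartheta u\,\big(G^{(i)}+o(1)\big).\tag{19}$$

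Moreover, (1), (2) and the Cauchy–Schwarz inequality give, for the four matrices $B$,
$$\mathbb P_p\big(|Q_i(B)|>vu\mid S^{(i)}\big)\le C\exp\big(C\vartheta^2u-cu\min(v,v^2)\big).\tag{20}$$
Choose $v\to0$ with $v^2\gg\vartheta^2+(\log n)/u$. Let $\mathcal E$ be the event that all $S^{(i)}$ are good and all these forms are at most $vu$ in modulus. Then $\mathbb P_p(\mathcal E^c)\le n^{-10}$ for large $n$.

*Step 2: averaging over the rows.* On $\mathcal E$ we have $Z_i=o(\vartheta)$. The rank one resolvent formula gives $s-s^{(i)}=O(\vartheta^2/u)$ at both $\zeta$ and $w$. Together with (18), this shows that removing a row changes $H(\zeta)$, $H(w)$ and $U_p$ by $O(\vartheta/u)$. By partial fractions, $G$ and $\mathcal R$ are smooth functions of these three quantities, so they also change by $O(\vartheta/u)$.

Expanding $\operatorname{Tr}S(S-z)^{-1}$ over the rows gives the identity
$$1+zs-\frac{ys}{1+s}=\frac1n\sum_i\Big(\frac1{1+s}-\frac1{\chi_i(\zeta)}\Big).$$
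On $\mathcal E$, each summand is $\kappa^2Z_i(\zeta)+o(\vartheta^2)$. Comparing with (14),
$$\zeta+H(\zeta)^2=\frac1m\sum_i\frac{\varsigma\,Q_i(A(\zeta))}{\kappa\vartheta u}+o(1).\tag{21}$$

Multiply (21) by $\Theta\mathbf 1_{\mathcal E}$, where $\Theta=\overline{\mathcal R}/(1+|\mathcal R|)$, and take $\mathbb E_p$. In the $i$-th term we may replace $\Theta$ by $\Theta^{(i)}$, since they differ by $O(\vartheta/u)$. By (20), the bound on $\mathbb P_p(\mathcal E^c)$ and $\vartheta\gtrsim n^{-1/3}$, we may also replace $\mathcal E$ by the event that $S^{(i)}$ is good. Now apply (19) and undo these replacements. We obtain $\mathbb E_p[\Theta\mathcal R\mathbf 1_{\mathcal E}]\to0$. Since $\Theta\mathcal R=|\mathcal R|^2/(1+|\mathcal R|)$, the proposition follows. ∎

### 4.3. Identification of the rate

*Proof of Theorem 3.* Put $\hat q=\frac2\beta\Psi'(U_p)\int P_w\,dF$. We have
$$\partial_pU_p=\int P_w\,dF-\frac1\pi\operatorname{Im}H^\mu(w)+F_0'(p).$$
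It follows that
$$-u^{-2}\partial_p\log\mathcal Z(p)=\frac\beta2\,\mathbb E_p\hat q+O(\sqrt\varepsilon)+o(1).\tag{22}$$

We first relate $\hat q$ to $U_p$. Under (15), splitting the integral at $|x-p|=\sqrt\varepsilon$ gives
$$G=\frac{\hat q}{p-\zeta}+O_\zeta\big(\sqrt\varepsilon(1+|\hat q|)\big).$$
Consider a sequence of configurations satisfying (15), with $n\to\infty$, $\varepsilon\to0$, and $\mathcal R(\zeta)\to0$ on a countable dense subset of $\{\operatorname{Im}\zeta>1\}$. Then $\hat q$ is bounded. By Helly's theorem, along a subsequence, $p$, $\hat q$, $F$ and $H$ converge. The limits satisfy
$$H(\zeta)^2=-\zeta+\frac{\hat q}{p-\zeta}$$
on the upper half-plane, by analytic continuation. By Stieltjes inversion, the limit $dF$ has density $\frac1\pi(x-\hat q/(p-x))_+^{1/2}$. It has no atom at $p$, because $H(\zeta)=O(|\zeta-p|^{-1/2})$ there. By (16), $U_p-\mathfrak m(p,\hat q)\to0$ along the subsequence.

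This compactness argument and Proposition 9 give the following. For each $\delta>0$ and each sufficiently small fixed $\varepsilon$,
$$\mathbb P_p\big(|U_p-\mathfrak m(p,\hat q)|\le\delta\big)\to1\quad\text{uniformly in }p.\tag{23}$$
The exceptional event does not affect (22). Indeed, $|\hat q|\lesssim1/\varepsilon$ under (15), and $|\hat q|\lesssim n/\varepsilon$ always.

Now fix $p_1>p_*$ and $\delta<1/6$, and let $\alpha\in\{1-2\delta,1+\delta\}$. Set $J_\alpha(p)=\frac12\int_0^pq(p',\alpha)_+\,dp'$ and $K'=\beta J_{1/2}(p_1+1)+2$. Take $\Psi$ nondecreasing, equal to $0$ on $(-\infty,\alpha]$ and to $K'$ on $[\alpha+\delta,\infty)$. By Theorem 1, $\sup|F-F^\mu|\to0$ in $\mathbb P$-probability, so $\mathcal Z(0)\to1$.

We have $\hat q\ge0$, and $\hat q>0$ forces $U_p\ge\alpha$. On the event in (23), therefore, $\hat q\le q(p,\alpha-\delta)_+$. Integrating (22) gives, for $0\le p\le p_1+1$,
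$$-u^{-2}\log\mathcal Z(p)\le\beta J_{\alpha-\delta}(p)+O(\sqrt\varepsilon)+o(1)\le K'-1 .\tag{24}$$
Consequently $\mathbb P_p(U_p>\alpha+\delta)\le e^{-u^2}$. By (23), $\hat q\ge q(p,\alpha+2\delta)_+$ with probability tending to one. Integrating again,
$$-u^{-2}\log\mathcal Z(p)\ge\beta J_{\alpha+2\delta}(p)-O(\sqrt\varepsilon)-o(1).\tag{25}$$

For small $\varepsilon$ and large $n$, (16) implies
$$\mathbb P(Y\ge p_1)\le\mathcal Z(p_1-2\sqrt\varepsilon)+e^{-K'u^2}\quad\text{when }\alpha=1+\delta,$$
$$\mathcal Z(p_1+\sqrt\varepsilon)\le\mathbb P(Y\ge p_1)+2e^{-K'u^2}\quad\text{when }\alpha=1-2\delta .$$
Insert (24) and (25), and let $n\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. Since $J_\alpha(p)$ is continuous and $J_1(p_1)=J(p_1)$, the first limit follows.

For $p_1<p_*$, take $\Psi$ nonincreasing, equal to a large $K'$ on $(-\infty,\alpha]$ and to $0$ on $[\alpha+\delta,\infty)$. Integrate (22) downwards from the point $p_0$ with $F_0(p_0)=2$, where $\mathcal Z(p_0)\to1$. The same two steps give first $\hat q\ge\min(q(p,\alpha+2\delta),0)$ and then $\hat q\le\min(q(p,\alpha-\delta),0)$. Since $\{Y\le p_1\}=\{F(p_1)\ge1\}$, (16) gives the second limit. ∎

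### 4.4. The extreme eigenvalues

*Proof of Corollary 4.* If $\lambda_1\ge a+\varepsilon$, then $\mathcal N_t=0$ at $t=a+\varepsilon/2$. Theorem 1 with $u=k_t\asymp n\varepsilon^{3/2}$ gives the first bound.

For the second, fix $p>p_*$ and let $j=\lfloor(x/p)^{3/2}\rfloor$. The event $\lambda_1\ge a+\sigma_ax$ implies $Y\ge p$. By Theorem 3, its probability is at most $\exp(-(\beta J(p)p^{-3}-o(1))x^3)$. By scaling, $q(p,1)=p^2q(1,p^{-3/2})\sim p^2/4$ as $p\to\infty$. Thus $J(p)/p^3\to1/24$. The largest eigenvalue is treated in the same way. ∎
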